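# Parametric LTL on Markov Chains with Arbitrary Thresholds: Complexity and Tight Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov chains with rational probabilities against pLTL$_\Diamond$, the monotone fragment of parametric LTL in which variables only bound eventualities. The question is which valuations make the probability of a formula meet a threshold. Chakraborty and Katoen gave an exponential cutoff for the thresholds $>0$ and $=1$, and derived a PSPACE algorithm. We show that, for arbitrary rational thresholds and each of $<,\le,>,\ge$, the existence of a valuation is still PSPACE-complete. It is decidable in time polynomial in the chain and exponential in the formula, as for plain LTL. For lower bounds on the probability, the cutoff is doubly exponential and the minimal valuations are at most triply exponential. In neither bound can an exponential be saved. Exact thresholds are harder: with an unbounded number of variables the problem is EXPSPACE-hard, and it lies in 2EXPSPACE.

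## 1 Introduction

The probability that a finite Markov chain (MC) satisfies an LTL formula can be computed in time polynomial in the chain and exponential in the formula [5]. Comparing it with a threshold is PSPACE-complete, and hardness already holds for the threshold zero [2, 5, 12]. For LTL, quantitative verification is thus no harder than qualitative verification.

Parametric LTL [1] adds modalities such as $\Diamond_x\varphi$, which requires $\varphi$ within $x$ steps for a variable $x$. Chakraborty and Katoen [4] introduced the set $V_{\prec p}(\varphi)$ of valuations under which an MC satisfies $\varphi$ with probability $\prec p$. Its emptiness is undecidable for the full logic. Their main theorem concerns the monotone fragment pLTL$_\Diamond$: on an MC with $m$ states, $V_{>0}(\varphi)$ is non-empty iff it contains the valuation that gives every variable the value $m\cdot|\varphi|\cdot2^{|\varphi|}$. We call such a value a *cutoff*. They deduce PSPACE-completeness and give the same cutoff for $V_{=1}(\varphi)$. Thresholds $0<p<1$ are treated only for $\Diamond_x a$ and $\Box\Diamond_x a$.

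This paper extends that theorem to all rational thresholds. For each of $<,\le,>,\ge$, emptiness is PSPACE-complete for the whole of pLTL$_\Diamond$. Our running time is polynomial in the MC, with a degree independent of the formula; in [4] the degree grows with the number of variables. We also determine how large valuations must be:

| Threshold | Cutoff | Minimal valuations |
|---|---|---|
| $>0$, $=1$ | exponential [4] | doubly exponential |
| $>p$, $\ge p$ | doubly exponential | triply exponential |

For the three entries not taken from [4], we prove upper and lower bounds with the same number of exponentials. Finally, emptiness of $V_{=p}(\varphi)$ is EXPSPACE-hard and in 2EXPSPACE. We do not close this last gap.

*Related work.* Alur *et al.* [1] introduced parametric LTL and studied valuation sets over Kripke structures. Our qualitative bounds on minimal valuations are in the spirit of their analysis. Kupferman *et al.* [7] introduced the alternating-colour technique and pumpable paths, from which the blocks and certificates of Section 3 are adapted. Zimmermann [13] treats optimal bounds in games. Busatto-Gaston *et al.* [3] study almost-sure satisfaction of prompt formulas, and Ummels and Baier [10] compute quantiles for a single bounded until. We refine an MC by the truth values of subformulas, following Courcoubetis and Yannakakis [5], and use the algorithm of Baier *et al.* [2] for unambiguous automata. Fixing coordinates one at a time to find minimal elements goes back to Valk and Jantzen [11]. Our lower bounds borrow repeated squaring and complementary counters from Lipton [8], the encoding of counters by distances from [1], and the detection of losses by a final total from lossy counter machines [9]. No proof below relies on the results of [4].

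*Organization of the paper.* Section 2 fixes notation. Section 3 characterizes the supremum of the satisfaction probabilities. Section 4 derives cutoffs and complexity bounds. Section 5 is about minimal valuations and Section 6 about exact thresholds. Section 7 closes with open questions. Some proofs are given in the appendix.

## 2 Preliminaries

*Parametric LTL.* The formulas of pLTL$_\Diamond$ are

$$\varphi::=\mathrm{true}\mid\mathrm{false}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\mid\Diamond_x\varphi\mid\Diamond_c\varphi\mid\Box_c\varphi ,$$

where $a$ is a proposition, $x$ a variable, and $c\in\mathbb N$ is written in binary. The formula $\Diamond_c\varphi$ (resp. $\Box_c\varphi$) holds at position $i$ if $\varphi$ holds at some (resp. every) position of $[i,i+c]$. The unbounded $\Diamond$ and $\Box$ are the usual abbreviations.

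A valuation $v$ maps variables to natural numbers, and $v(\varphi)$ is the result of substituting them. We identify $K\in\mathbb N$ with the valuation that is constantly $K$, and write $\varphi_K$ for the corresponding formula. The logic is monotone: if $v\le v'$ pointwise, then $v(\varphi)$ implies $v'(\varphi)$. A formula is *closed* if it has no variables. In closed formulas we allow negation anywhere.

The size $|\varphi|$ is the number of distinct subformulas plus the total bit length of the constants. The *weight* $W(\varphi)$ is a product over the temporal subformulas, in which $\Diamond_c$ and $\Box_c$ contribute $c+2$ and all others contribute $2$. Thus $W(\varphi)\le2^{O(|\varphi|)}$.

*Markov chains.* An MC $M=(S,\mathbf P,s_0,L)$ has $m$ states, a rational stochastic matrix $\mathbf P$, an initial state $s_0$ and a labelling $L$. We write $\|M\|$ and $\|p\|$ for the lengths of the binary encodings of $M$ and of a rational $p$. The measure on paths from $s$ is $\Pr_s$, and $\Pr=\Pr_{s_0}$. "Almost surely" (a.s.) refers to every $\Pr_s$. BSCC stands for bottom strongly connected component. The following fact is standard.

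**Proposition 1.** *Let $s$ lie in a BSCC $B$, and let $F$ be an event with $\Pr_s(F)>0$. Almost every path that enters $B$ has infinitely many suffixes in $F$.*

*Proof.* See Appendix A. ■

*Valuation sets.* Put $f(v)=\Pr(v(\varphi))$ and

$$V_{\prec p}(\varphi)=\{v\mid f(v)\prec p\},\qquad \mu=\sup_v f(v)=\lim_{K\to\infty}f(K).$$

The symbol $\succ$ stands for $>$ or $\ge$. The set $V_{\succ p}(\varphi)$ is upward closed, so its minimal elements determine it.

Let $n\ge3$ be an upper bound on the number of subformulas of $\varphi$, and $W\ge2$ an upper bound on $W(\varphi)$. Unless stated otherwise we take the least such bounds. Define

$$H=nmW,\qquad N=2H,\qquad\Lambda=\|M\|\,nW .$$

All three are at most $\|M\|\cdot2^{O(|\varphi|)}$. Without constants we have $W\le2^{n-1}$, so $N\le m\,n\,2^n$, which is the bound of [4].

*Types.* Fix a closed formula $\theta$. The *type* $\tau_i$ of position $i$ on a path records:

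- the truth value of each $\bigcirc$-, $\mathsf U$- and $\mathsf R$-subformula;
- for each $\Diamond_c\beta$ (resp. $\Box_c\beta$), the distance to the first position $j\ge i$ where $\beta$ holds (resp. fails), capped at $c+1$.

There are $W(\theta)$ candidate types. Let $Z_i$ be the pair of the $i$-th state and $\tau_i$. It determines the truth of every subformula at $i$. By the expansion laws of LTL, $\tau_i$ is a function of the $i$-th state and $Z_{i+1}$. We call this *backward determinism*.

The *type graph* has an edge $(s,\tau)\to(s',\tau')$ if $\mathbf P(s,s')>0$ and $\tau$ is the type computed from $s$ and $(s',\tau')$. Let $h(s,\tau)=\Pr_s(\tau_0=\tau)$. For a path $z_0\dots z_k$ of this graph over the states $q_0\dots q_k$, backward determinism gives

$$\Pr\nolimits_{q_0}(Z_0\dots Z_k=z_0\dots z_k)=\mathbf P(q_0,q_1)\cdots\mathbf P(q_{k-1},q_k)\,h(z_k).\tag{1}$$

Hence $(Z_i)$ is an MC on the vertices with $h>0$, the *type chain*. An edge $z\to z'$ over $s,s'$ has probability $\mathbf P(s,s')h(z')/h(z)$.

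**Proposition 2.** *Let $\theta$ be closed with $r$ subformulas, and let $Y=\|M\|\,r\,W(\theta)$. The numbers $h(z)$ and $\Pr_s(\theta)$ are rational. They can be computed in time $Y^{O(1)}$, and also in work space $(r+\log Y)^{O(1)}$. In particular they have $Y^{O(1)}$ bits.*

*Proof.* See Appendix A. ■

## 3 The Limit Probability

We construct a closed formula of probability $\mu$. Simply erasing the bounds does not work.

*Example 1.* Let a fair coin decide $a$ at each position. For $\Box\Diamond_x a$ we have $\mu=0$, although $\Pr(\Box\Diamond a)=1$. For $\Diamond_x a$ we have $\mu=1$, but no valuation attains it.

*The limit formula.* For each subformula $\chi=\alpha\,\mathsf R\,\beta$ of $\varphi$, add a proposition $b_\chi$. It labels the states of those BSCCs $B$ in which $\Pr_s(\beta_N)=1$ for all $s\in B$. Almost surely, at every position,

$$b_\chi\ \text{implies}\ \Box\beta_N,\ \text{and hence}\ \chi_N.\tag{2}$$

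Define $\psi^*$, for subformulas $\psi$ of $\varphi$, by

$$(\Diamond_x\beta)^*=\mathrm{true}\,\mathsf U\,\beta^*,\qquad(\alpha\,\mathsf R\,\beta)^*=\beta^*\,\mathsf U\,\big(\beta^*\wedge(\alpha^*\vee b_{\alpha\mathsf R\beta})\big),$$

and let $*$ commute with the other operators. Then $\varphi^*$ is closed, has $O(n)$ subformulas, and has weight at most $W$.

A position of a path is *calm* if $\chi^*$ implies $\chi_N$ there for every subformula $\chi$ of $\varphi$.

**Lemma 1.** *Let $r\ge1$ and let $z$ be a state of the type chain of $\varphi^*$. This chain has a path $\rho_z$ from $z$, with $(n+r)H$ transitions, such that a.s. the following holds: if $(Z_i)$ follows $\rho_z$ from position $g$, then all of $[g,g+rH]$ is calm.*

*Proof.* Let $\chi$ be a $\mathsf U$-, $\mathsf R$- or $\Diamond_x$-subformula. Then $\chi^*$ is an until formula. Call a state a *goal* for $\chi$ if $\chi^*$ is false there or its right argument is true. Every path visits a goal, so from any state of the type chain a goal is reachable in fewer than $mW$ steps. Consequently every state starts a *round*, that is, a path of exactly $H$ transitions which visits a goal for each such $\chi$. Let $\rho_z$ consist of $n+r$ consecutive rounds.

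We may take $g=0$. We show by induction on the height $k$ of $\chi$ that $\chi^*$ implies $\chi_N$ at all positions $i\le(n+r-k)H$. This suffices, as $k<n$.

Literals and Boolean connectives are immediate. So are $\bigcirc$, $\Diamond_c$ and $\Box_c$, which look at most $W\le H$ steps ahead.

In the remaining cases, suppose $\chi^*$ holds at $i$, and let $j\ge i$ be the first position where its right argument holds. There is no goal for $\chi$ in $[i,j)$, whereas the first round starting at or after $i$ contains one. Hence $j-i\le2H=N$ and $j\le(n+r-k+1)H$, so the induction hypothesis applies to the arguments of $\chi$ throughout $[i,j]$. This yields $\chi_N$ at $i$ for $\mathsf U$ and $\Diamond_x$. For $\chi=\alpha\,\mathsf R\,\beta$ it yields $\beta_N$ on $[i,j]$, and $\alpha_N$ or $b_\chi$ at $j$. By (2), $\chi_N$ holds at $i$ in both cases. ■

Cut time into segments of $(n+r)H$ transitions. Given the past, a segment starting in $z$ follows $\rho_z$ with probability bounded away from zero. So almost every path has arbitrarily long calm intervals.

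*Certificates.* A *marking* makes a fresh proposition $t$ true at finitely many positions. It cuts a path into finite *blocks*, each ending at a marked position, followed by one infinite block. Define $\psi^\#$ like $\psi^*$, except that

$$(\Diamond_x\beta)^\#=\neg t\ \mathsf U\ \big(\beta^\#\vee(t\wedge\bigcirc(\neg t\,\mathsf U\,\beta^\#))\big).\tag{3}$$

This says that $\beta^\#$ holds somewhere in the rest of the current block or in the next block. By induction, $\psi^\#$ implies $\psi^*$, and under the empty marking the two are equivalent.

For a closed formula $\eta$ that may mention $t$, extend the vertices of its type graph by a freely chosen bit for $t$. An unmarked vertex $(s,\tau)$ is *final* if $h(s,\tau)>0$, where $h$ is computed with $t$ false everywhere. A *certificate for $\eta$ from $s$* is a finite path in this graph such that:

- it starts at a vertex over $s$ where $\eta$ holds;
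- it ends at a final vertex;
- each of its blocks that ends in a mark contains some unmarked vertex twice.

**Lemma 2.** *Let $\psi$ be a subformula of $\varphi$.*

*(a) Almost surely, for every $K$ and every marking whose blocks have length at least $K$, $\psi_K$ implies $\psi^\#$ at all positions.*

*(b) Let $(\theta,N')$ be $(\mathrm{true},N)$ or $(\varphi^*,NW)$. For each state $s$, the following are equivalent:*

1. *$\Pr_s(\theta\wedge\neg\psi_{N'})>0$;*
2. *there is a certificate for $\theta\wedge\neg\psi^\#$ from $s$;*
3. *$\Pr_s(\theta\wedge\neg\psi_K)>0$ for all $K$.*

*Proof.* We prove both parts together by induction on $\psi$. There are only countably many markings, so null sets can be discarded for all of them at once.

(a) By monotonicity, only $\Diamond_x$ and $\mathsf R$ need an argument. For $\Diamond_x$, a witness at distance at most $K$ lies in the current or the next block.

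Let $\psi=\alpha\,\mathsf R\,\beta$ and let $\psi_K$ hold at $i$. If $\beta_K\,\mathsf U\,(\beta_K\wedge\alpha_K)$ holds at $i$, the induction hypothesis gives $\psi^\#$. Otherwise $\beta_K$, and so $\beta^\#$, holds from $i$ on. The path a.s. enters a BSCC $B$. If $B$ is not labelled $b_\psi$, then $\Pr_s(\neg\beta_N)>0$ for some $s\in B$. Part (b) for $\beta$ gives $\Pr_s(\neg\beta_K)>0$, so by Proposition 1 almost every path entering $B$ violates $\beta_K$ infinitely often. Thus, outside a null set, $B$ is labelled $b_\psi$ and $\psi^\#$ holds at $i$.

(b) The implication $3\Rightarrow1$ is trivial.

$2\Rightarrow3$. In each finite block of the certificate, repeat the cycle between the two equal vertices until the block has length at least $K$. The result is a path of the graph with the same first and last vertex, and its bits define a marking. Consider the paths of $M$ that begin with its sequence of states and whose suffix from the last of these states has the type of the final vertex. They have positive probability. By backward determinism they satisfy $\theta\wedge\neg\psi^\#$ under this marking. As $\theta$ does not mention $t$, part (a) shows that almost all of them satisfy $\theta\wedge\neg\psi_K$.

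$1\Rightarrow2$. Put $H'=N'/2$. Almost every path has a positive multiple $g$ of $H'$ such that $[g-H',g]$ is calm. Mark the positions $H'-1,2H'-1,\dots,g-1$. We claim that $\chi^\#$ implies $\chi_{N'}$ at all positions $i\le g$, for every subformula $\chi$ of $\psi$.

On the calm interval, $\chi^\#\Rightarrow\chi^*\Rightarrow\chi_N\Rightarrow\chi_{N'}$. For $i<g-H'$, use induction on $\chi$ and, inside it, downward induction on $i$.

- Boolean connectives, $\bigcirc$, $\Diamond_c$ and $\Box_c$ look at most $H'$ steps ahead.
- For $\mathsf U$, use the expansion law.
- For $\chi=\alpha\,\mathsf R\,\beta$, the formula $\chi^\#$ expands to $\beta^\#\wedge(\alpha^\#\vee b_\chi\vee\bigcirc\chi^\#)$. Now use (2) and the expansion law for $\mathsf R$.
- For $\Diamond_x$, the witness given by (3) lies before $g$, at distance less than $2H'=N'$.

This proves the claim. So, with positive probability, $\theta\wedge\neg\psi^\#$ holds under such a marking. By countability we can fix $g$ and the vertices at positions $0,\dots,g$ so that the probability stays positive. By the Markov property the last vertex is final.

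It remains to find the repetitions. Let $\psi$ have $k$ subformulas of the form $\Diamond_x\beta$. On the $H'-1$ unmarked positions of a finite block, each of the three temporal formulas introduced in (3) can only change from true to false. These formulas therefore take at most $3k+1$ joint values. The other temporal subformulas of $\psi^\#$ take at most $W/2^k$ joint values, and $W(\theta)\le H'/H$. Since $3k+1\le2^{k+1}$, $n\ge3$ and $H'\ge6$, the number of distinct vertices at these positions is at most

$$2mW\cdot H'/H=2H'/n<H'-1 .$$

So some unmarked vertex repeats in each finite block. ■

**Proposition 3.** *Almost surely, $v(\psi)$ implies $\psi^*$ at all positions, for all valuations $v$ and subformulas $\psi$. Moreover, $\mu=\Pr(\varphi^*)$.*

*Proof.* The first statement follows from Lemma 2(a) with the empty marking, and monotonicity.

Conversely, a.s., whenever $\psi^*$ holds at a position, some $\psi_K$ holds there. Indeed, $\psi^*$ contains no release operator, so its truth rests on its arguments at finitely many positions. By induction, choose $K\ge N$ large enough for all of these and for the distance to the witness, and use (2) where $b_\psi$ is involved. Hence $\varphi^*$ is, up to a null set, the increasing union of the events $\varphi_K$. ■

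## 4 The Emptiness Problem

We first bound the speed of convergence. It will matter in Section 5 that the rate does not depend on the variables that stay fixed, as long as they are at least $N$.

**Lemma 3.** *There is an integer $T$ with $N\le T\le2^{\Lambda^{O(1)}}$ and the following property. If $N\le v\le v'$, and $v(x)\ge K$ whenever $v(x)\ne v'(x)$, then*

$$f(v')-f(v)\le2^{-\lfloor K/T\rfloor}.$$

*Proof.* Suppose $[g,g+N]$ is calm and $g+N\le K$. We claim that, outside a null set, $v'(\chi)$ implies $v(\chi)$ at all positions $i\le g+N$, for every subformula $\chi$.

At calm positions, Proposition 3 gives $v'(\chi)\Rightarrow\chi^*\Rightarrow\chi_N\Rightarrow v(\chi)$. For $i<g$, use induction on $\chi$ and downward induction on $i$. Boolean connectives, $\bigcirc$, $\Diamond_c$ and $\Box_c$ look at most $N$ steps ahead, and $\mathsf U$ and $\mathsf R$ follow from their expansion laws.

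Let $\chi=\Diamond_x\beta$, and let $v'(\beta)$ hold at $j\in[i,i+v'(x)]$. If $j>g+N$, then $\beta^*$ holds at $j$, so $\chi^*$ holds at $g$. As $g$ is calm, $\beta_N$ holds somewhere in $[g,g+N]$, which gives an earlier witness. So we may assume $j\le g+N$. Then $v(\beta)$ holds at $j$ by induction, and $j-i\le\min(v'(x),K)\le v(x)$. This proves the claim.

Thus $f(v')-f(v)$ is at most the probability that there is no such $g$. Apply Lemma 1 with $r=2$. By (1) and Proposition 2, the type chain started in $z$ follows $\rho_z$ with probability at least

$$\varepsilon=2^{-\|M\|(n+2)H}\cdot\min\{h(z')\mid h(z')>0\}\ \ge\ 2^{-\Lambda^{O(1)}}.$$

There is room for $\lfloor K/((n+2)H)\rfloor$ consecutive attempts. Since $(1-\varepsilon)^{1/\varepsilon}\le\frac12$, we can take $T=(n+2)H\lceil1/\varepsilon\rceil$. ■

By Propositions 2 and 3, $\mu$ is rational with $\Lambda^{O(1)}$ bits. Fix an absolute integer constant $C\ge2$ such that $T$ and the denominator of $\mu$ are always at most $2^{\Lambda^C}$. Then

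$$\mu>p\quad\text{implies}\quad\mu-p\ge2^{-\Lambda^C-\|p\|}.\tag{4}$$

**Theorem 1.** *Let $\varphi\in$ pLTL$_\Diamond$ and let $p\in[0,1]$ be rational.*

*(a) $V_{>0}(\varphi)\ne\emptyset$ iff $N\in V_{>0}(\varphi)$, and $V_{=1}(\varphi)\ne\emptyset$ iff $N\in V_{=1}(\varphi)$.*

*(b) Some valuation attains $\mu$ iff $f(NW)=\mu$.*

*(c) $V_{\succ p}(\varphi)\ne\emptyset$ iff $\bar K\in V_{\succ p}(\varphi)$, where $\bar K=\|p\|\cdot2^{\Lambda^{C+1}}$.*

*Proof.* (a) If $\mu>0$, the type chain has a state $z$ over $s_0$ where $\varphi^*$ holds. With positive probability it starts in $z$ and follows $\rho_z$, and then position $0$ is calm. So $f(N)>0$. The second statement is Lemma 2(b) with $\psi=\varphi$ and $\theta=\mathrm{true}$.

(b) By Proposition 3, $\mu-f(K)=\Pr(\varphi^*\wedge\neg\varphi_K)$. Apply Lemma 2(b) with $\theta=\varphi^*$.

(c) Suppose the set is non-empty. If $\mu=p$, then $\succ$ is $\ge$ and $\mu$ is attained, so (b) applies because $NW\le\bar K$. If $\mu>p$, let $K=T(\Lambda^C+\|p\|+1)\le\bar K$. Lemma 3 with $v=K$ and $v'\to\infty$, together with (4), gives $\mu-f(K)<\mu-p$. ■

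The cutoff $\bar K$ has exponentially many bits, and Theorem 4 will show that this cannot be avoided. A polynomial-space algorithm must therefore work without storing a valuation.

**Theorem 2.** *For each ${\prec}\in\{<,\le,>,\ge\}$, deciding whether $V_{\prec p}(\varphi)=\emptyset$, given $M$, $\varphi\in$ pLTL$_\Diamond$ and a rational $p$, is PSPACE-complete. It can be done in time $(\|M\|+\|p\|)^{O(1)}\cdot2^{O(|\varphi|)}$. Both statements remain true if modalities $\Box_y$ are added, provided no variable bounds both a $\Diamond$ and a $\Box$.*

*Proof.* To find a certificate, guess a path while storing the current vertex, one remembered vertex of the current block, and a flag telling whether it has recurred. Finality is tested by Proposition 2. The formulas in Lemma 2(b) have $O(n)$ subformulas and weight at most $W^4$. So the search is a reachability problem in a graph of size $\Lambda^{O(1)}$. It can be solved in time $\Lambda^{O(1)}$, and also in polynomial space.

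Compute the labels $b_\chi$ from the innermost release outwards. By Lemma 2(b), $\Pr_s(\beta_N)=1$ iff $\neg\beta^\#$ has no certificate from $s$, and this test only uses labels already computed. Next, compare $\mu=\Pr(\varphi^*)$ with $p$ using Proposition 2. In polynomial space, the bits of $\mu$ are recomputed on demand. Finally, $\mu$ is attained iff $\varphi^*\wedge\neg\varphi^\#$ has no certificate from $s_0$.

Now $V_{>p}(\varphi)\ne\emptyset$ iff $\mu>p$. Likewise, $V_{\ge p}(\varphi)\ne\emptyset$ iff $\mu>p$, or $\mu=p$ and $\mu$ is attained.

If modalities $\Box_y$ are present, $f$ is non-increasing in each such $y$, so for $>$ and $\ge$ we may set $y=0$. The cases $<$ and $\le$ reduce to these by passing to the negation normal form of $\neg\varphi$ and the threshold $1-p$. Hardness holds already for LTL and $p\in\{0,1\}$ [5, 12]. ■

## 5 Minimal Valuations

A cutoff locates one member of a valuation set. To describe the whole set we need to bound all its minimal elements.

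**Theorem 3.** *Let $\varphi\in$ pLTL$_\Diamond$ have $d\ge1$ variables. There is $E\le\min\{2^{O(n)},n^{O(d)}\}$ such that:*

*(a) all entries of minimal elements of $V_{>0}(\varphi)$ and of $V_{=1}(\varphi)$ are at most $\Lambda^E$;*

*(b) all entries of minimal elements of $V_{\succ p}(\varphi)$ are at most $\|p\|^E\cdot2^{\Lambda^E}$.*

*Proof.* Let $v$ be minimal in the set $V$ under consideration. Number the variables so that the values $v_j=v(x_j)$ are non-decreasing. Let $k_j$ be the number of $\Diamond_{x_j}$-subformulas, and put

$$D=\prod_{j=1}^d\big(1+(C+1)k_j\big),\qquad E=(C+1)D.$$

As $\sum_jk_j\le n$, the number $E$ is as small as claimed.

Let $\varphi^j$ be $\varphi$ with $x_1,\dots,x_j$ replaced by $v_1,\dots,v_j$. Its weight is at most $W_j=W\prod_{l\le j}(v_l+2)^{k_l}$. Let $N_j,\Lambda_j,T_j,\mu_j$ be the quantities belonging to $\varphi^j$, $n$ and $W_j$. All entries of $v$ are at most $\Lambda_d$.

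Write $v[j,K]$ for $(v_1,\dots,v_j,K,\dots,K)$. Since $v$ is minimal and sorted,

$$v[j,K]\in V\quad\text{implies}\quad v_{j+1}\le K.\tag{5}$$

Also, since $N_j+2\le\Lambda_j^2$,

$$v_{j+1}\le N_j\quad\text{implies}\quad\Lambda_{j+1}\le\Lambda_j^{1+2k_{j+1}}.\tag{6}$$

(a) Theorem 1(a) for $\varphi^j$ and (5) give $v_{j+1}\le N_j$ for all $j<d$. By (6), $\Lambda_d\le\Lambda^D$.

(b) If $v_{j+1}\le N_j$ for all $j<d$, the same bound holds. Otherwise let $i$ be least with $v_{i+1}>N_i$. By (6), $\Lambda_i\le\Lambda^D$, and so $T_i\le2^{\Lambda^{CD}}$. We use this single rate for all later coordinates. Let $i\le j<d$, and note that $\mu_j\ge f(v)\ge p$.

- If $\mu_j=p$, then $v$ attains $\mu_j$. Theorem 1(b) and (5) give $v_{j+1}\le N_jW_j\le2\Lambda_j^2$.
- If $\mu_j>p$, put $K=T_i(\Lambda_j^C+\|p\|+1)$. For $K'\ge K$, the valuations $v[j,K]$ and $v[j,K']$ are at least $N_i$ on the variables of $\varphi^i$, and differ only in entries that are at least $K$. Apply Lemma 3 to $\varphi^i$ and let $K'\to\infty$. With (4) for $\varphi^j$, this gives $f(v[j,K])>p$. So $v_{j+1}\le K$ by (5).

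Put $R_j=\|p\|\,T_i\Lambda_j$. In both cases $v_{j+1}+2\le R_j^{C+1}$, and hence $R_{j+1}\le R_j^{1+(C+1)k_{j+1}}$. Therefore

$$\Lambda_d\le R_d\le R_i^D\le\big(\|p\|\,2^{\Lambda^{CD}}\Lambda^D\big)^D\le\|p\|^E\,2^{\Lambda^E}.\qquad■$$

*Random words.* For the lower bounds we work with words in which $q$ propositions $a_1,\dots,a_q$ are set by independent fair coins at each position. By Proposition 1, a closed formula $\Diamond\theta$ then has probability $1$ if $\Pr(\theta)>0$, and probability $0$ otherwise.

An MC with $2q+1$ states simulates such words. It repeatedly visits a state labelled $\sigma$ and then tosses $q$ coins in turn, showing each result by a proposition $a$. Translate formulas recursively by

$$a_i\mapsto\bigcirc^ia,\qquad\neg a_i\mapsto\bigcirc^i\neg a,\qquad\bigcirc\beta\mapsto\bigcirc(\neg\sigma\,\mathsf U\,(\sigma\wedge\beta)),$$

$$\alpha\,\mathsf U\,\beta\mapsto(\neg\sigma\vee\alpha)\,\mathsf U\,(\sigma\wedge\beta),\qquad\Diamond_x\beta\mapsto\Diamond_x(\sigma\wedge\beta),\qquad\Box_y\beta\mapsto\Box_y(\neg\sigma\vee\beta).$$

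The translation of $\varphi$ has size $O(|\varphi|+q)$. Its probability under $v$ equals that of $\varphi$ under $\lfloor v/(q+1)\rfloor$. So emptiness and inclusion of valuation sets are preserved, and minimal elements are multiplied by $q+1$.

*Rulers.* Let $A_1=2$ and $A_{j+1}=A_j(A_j+1)$, so that $A_j\ge2^{2^{j-1}}$. Let $v^\circ(x_j)=A_j-2$. For $r\ge0$ define

$$\begin{aligned}
\mathit{loc}_r&=\bigwedge_{j=1}^r(t_{j+1}\to t_j\wedge u_j),\\
\mathit{step}_r&=(t_1\to\bigcirc\neg t_1)\wedge\bigwedge_{j=1}^r(t_j\to\bigcirc^2\Diamond_{x_j}t_j)\\
&\qquad\wedge\bigwedge_{j=1}^r\Big(u_j\to\bigcirc^3\Diamond_{x_j}u_j\wedge\bigcirc\big(\neg u_j\,\mathsf U\,(t_j\wedge\neg u_j)\big)\Big),\\
\mathit{rul}_r&=t_{r+1}\wedge\neg e\wedge\big((\neg e\wedge\mathit{loc}_r\wedge\mathit{step}_r)\ \mathsf U\ (e\wedge t_{r+1}\wedge\mathit{loc}_r)\big).
\end{aligned}$$

The variables impose only upper bounds on distances. The next lemma shows that these force lower bounds one level higher.

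**Lemma 4.** *(a) Let $v\ge v^\circ$ on $x_1,\dots,x_r$, and let $\ell$ be a positive multiple of $A_{r+1}$. Suppose that on $[0,\ell]$ a word has $t_j$ exactly at the multiples of $A_j$ (for $j\le r+1$), $u_j$ exactly at the multiples of $A_j+1$ (for $j\le r$), and $e$ exactly at $\ell$. Then it satisfies $v(\mathit{rul}_r)$.*

*(b) Let a word satisfy $v(\mathit{rul}_r)$, with its first $e$ at $\ell$. Let $j\le r+1$ and $v\le v^\circ$ on $x_1,\dots,x_{j-1}$. Then distinct $t_j$-positions in $[0,\ell]$ are at least $A_j$ apart. If also $j\le r$, then $v(x_j)\ge v^\circ(x_j)$.*

*Proof.* See Appendix B. ■

**Theorem 4.** *For each $d\ge1$ and each item below, there are an MC with $O(d)$ states and transition probabilities in $\{0,\frac12,1\}$, and a formula $\varphi\in$ pLTL$_\Diamond$ of size $O(d)$ without constants, such that:*

*(a) $\varphi$ has one variable, $V_{\ge1/2}(\varphi)\ne\emptyset$, and its least element is at least $2^{2^d-1}-1$;*

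*(b) $V_{>0}(\varphi)=V_{=1}(\varphi)$ has a minimal element with an entry of at least $2^{2^{d-1}}-2$;*

*(c) $V_{\ge1/2}(\varphi)$ has a minimal element with an entry of at least $2^{2^{2^d}-1}-1$.*

*Proof.* It suffices to argue on random words.

(a) Let $\kappa$ be the usual LTL formula, with $O(d)$ subformulas, saying that $d$ propositions count in binary from $0$ to $2^d-1$. Then $0<\Pr(\kappa)\le2^{-2^d}$. So $\Pr(\Diamond_K\kappa)$ tends to $1$ and is at most $(K+1)2^{-2^d}$. Take $\varphi=\Diamond_x\kappa$.

(b) By Lemma 4(a), $\Pr(v^\circ(\mathit{rul}_d))>0$. By Lemma 4(b), $v(\mathit{rul}_d)$ is unsatisfiable if $v\le v^\circ$ and $v\ne v^\circ$. So $v^\circ$ is minimal for $\varphi=\Diamond\mathit{rul}_d$.

(c) Take $\varphi=\Diamond_y\mathit{rul}_d$. There is a least $K$ with $(v^\circ,K)\in V_{\ge1/2}(\varphi)$, and by the argument for (b) this valuation is minimal. By Lemma 4(b), $v^\circ(\mathit{rul}_d)$ fixes the value of $t_{d+1}$ at the first $A_{d+1}$ positions. Hence $\frac12\le(K+1)2^{-A_{d+1}}$, where $A_{d+1}\ge2^{2^d}$. ■

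*Remark 1.* In [4, Sect. 6], the minimal elements of $V_{>0}(\varphi)$ are sought by bisection in a cube whose side is the exponential cutoff. By Theorem 4(b), that cube need not contain all of them. Theorem 3 supplies one that does.

## 6 Exact Thresholds

The comparison not covered by Theorem 2 is equality. It is harder because an exact probability can bound the variables from above as well as from below.

**Theorem 5.** *(a) For pLTL$_\Diamond$, emptiness of $V_{=p}(\varphi)$ is in 2EXPSPACE, and in EXPSPACE for any fixed number of variables. With an unbounded number of variables it is EXPSPACE-hard, even for $p=\frac12$.*

*(b) For $\varphi,\psi\in$ pLTL$_\Diamond$ over a common set of variables, deciding $V_{>0}(\varphi)\subseteq V_{>0}(\psi)$ is EXPSPACE-complete.*

*(c) With modalities $\Box_y$ as in Theorem 2, emptiness of $V_{=1/2}(\varphi)$ is undecidable, even with one $\Diamond$-variable and one $\Box$-variable.*

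*Proof.* If $f(v)=p$, take a minimal $v'\le v$ in $V_{\ge p}(\varphi)$. Then $p\le f(v')\le f(v)=p$. So it suffices to try all valuations within the bound of Theorem 3(b). These have doubly exponentially many bits, or exponentially many for fixed $d$. By Proposition 2, each test takes space polynomial in this number and the input length.

For (b), it suffices to test the inclusion on all valuations within the bound of Theorem 3(a) for $\varphi$. These have exponentially many bits.

The lower bounds and (c) are proved in Appendix C. ■

## 7 Concluding Remarks

For inequality thresholds, deciding whether suitable time bounds exist in pLTL$_\Diamond$ has the same complexity as verifying an MC against LTL. The bounds themselves are more expensive: passing from qualitative to quantitative thresholds adds exactly one exponential, both to the cutoff and to the minimal valuations. The exact complexity of $V_{=p}(\varphi)=\emptyset$ is left open, both in general and for a fixed number of variables.

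## References

1. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
2. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. *J. Comput. Syst. Sci.* 136, 2023. arXiv:1605.00950.
3. D. Busatto-Gaston, Y. Oualhadj, L. Tible, D. Varacca. Promptness and fairness in Muller LTL formulas. *FSTTCS*, LIPIcs 323, 2024.
4. S. Chakraborty, J.-P. Katoen. Parametric LTL on Markov chains. *IFIP TCS*, 2014. arXiv:1406.6683.
5. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
6. P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
7. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
8. R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
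9. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
10. M. Ummels, C. Baier. Computing quantiles in Markov reward models. *FoSSaCS*, 2013.
11. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica* 21, 1985.
12. M. Y. Vardi. Automatic verification of probabilistic concurrent finite-state programs. *FOCS*, 1985.
13. M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.

## Appendix A

**Proof of Proposition 1.** Let $F_j$ be the event that some suffix starting at or after $j$ lies in $F$. A path entering $B$ a.s. visits $s$ infinitely often. At each visit after time $j$, the conditional probability of $F_j$ given the past is at least $\Pr_s(F)$. By Lévy's zero-one law these conditional probabilities converge a.s. to the indicator of $F_j$, which must therefore be $1$. ■

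**Proof of Proposition 2.** We use the following result [2]: given an MC and an unambiguous Büchi automaton over its state set, the probability of acceptance is computable in polynomial time, and in NC, hence in polylogarithmic space.

Regard the type graph as an automaton that reads $s$ when leaving $(s,\tau)$. For each subformula $\alpha\,\mathsf U\,\beta$, require infinitely many vertices where it is false or $\beta$ is true. For each $\alpha\,\mathsf R\,\beta$, require infinitely many vertices where it is true or $\beta$ is false. By induction on subformulas, the only accepting run on a path is $(Z_i)$. For $\mathsf U$ and $\mathsf R$ this is the usual tableau argument, and the capped distances are the unique solution of their backward recurrence.

Merging the Büchi conditions with a deterministic counter preserves unambiguity. The automaton has size $Y^{O(1)}$ and can be generated within the stated time and space. Take $z$, or all vertices where $\theta$ holds, as initial, and apply [2]. ■

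## Appendix B

**Proof of Lemma 4.** (a) Both $A_j$ and $A_j+1$ divide $A_{j+1}$, which divides $\ell$. So $\mathit{loc}_r$ holds on $[0,\ell]$. Each $t_j$ before $\ell$ is followed by another at distance $A_j\in[2,v(x_j)+2]$. Each $u_j$ before $\ell$ is followed by another at distance $A_j+1\in[3,v(x_j)+3]$. The $A_j$ positions strictly between two consecutive $u_j$ include a multiple of $A_j$. Finally, $t_1$ holds only at even positions. Hence $\mathit{step}_r$ holds on $[0,\ell)$.

(b) We use induction on $j$. For $j=1$ the spacing follows from $t_1\to\bigcirc\neg t_1$.

Assume the spacing for $t_j$, where $j\le r$, and let $v(x_j)\le A_j-2$. Take two $t_{j+1}$-positions in $[0,\ell]$ at distance $\Delta>0$. Both carry $t_j$ and $u_j$. The $u_j$-positions cut the interval between them into $k$ pieces, each of length at most $A_j+1$. Each piece has a $t_j$ in its interior, so the $t_j$-positions cut the interval into at least $k+1$ pieces, each of length at least $A_j$. Thus

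$$(k+1)A_j\le\Delta\le k(A_j+1).$$

It follows that $k\ge A_j$, and so $\Delta\ge(A_j+1)A_j=A_{j+1}$.

For the last statement, $t_j$ holds at $0$ and at $\ell>0$. The first $t_j$ after $0$ is at distance at least $A_j$, and by $\mathit{step}_r$ at distance at most $v(x_j)+2$. ■

## Appendix C

**Proof of the lower bounds in Theorem 5.** A Turing machine using space $s$ is simulated by a counter machine whose counters are bounded by $2^{O(s)}$ [6]. So, for any language in EXPSPACE and any input, we can compute in polynomial time a unary number $d$ and a deterministic counter machine with these properties:

- its counters start at zero and stay below $A=A_d$;
- it reaches its accepting instruction, with all counters zero, iff the input is in the language;
- the accepting instruction loops without changing the counters.

*Encoding a run.* Put $x=x_d$. In a model of $v^\circ(\mathit{rul}_d)$, the $t_d$-positions cut the prefix before the first $e$ into *segments*. By Lemma 4(b) and $\mathit{step}_d$, each has length exactly $A=v^\circ(x)+2$. Use one proposition per instruction, and two propositions $c,\bar c$ per counter. Let $\mathit{run}$ express the following.

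1. All positions of a segment carry the same single instruction. Each $c$ and each $\bar c$ occurs exactly once per segment.
2. The first segment carries the initial instruction and the last one the accepting instruction. In both, each $c$ is at the first position and each $\bar c$ at the last.
3. Consecutive segments follow the control flow, where a counter counts as zero iff its $c$ is at the first position of the segment.
4. Suppose a segment other than the last has an instruction that adds $\delta\in\{-1,0,1\}$ to a counter. Then $\bigcirc^{2+\delta}\Diamond_xc$ holds at the position of its $c$, and $\bigcirc^{2-\delta}\Diamond_x\bar c$ holds at the position of its $\bar c$.

Conditions 1–3 and the premises of condition 4 are variable-free LTL properties of polynomial size, with $t_d$ and $e$ as delimiters. So $\mathit{run}\in$ pLTL$_\Diamond$. Put $\beta=\mathit{rul}_d\wedge\mathit{run}$.

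If the machine accepts, encode a counter value $k$ by placing $c$ at offset $k$ and $\bar c$ at offset $A-1-k$. Pad the run until its length is a multiple of $A_{d+1}$, and add the propositions of Lemma 4(a). Every extension of this finite word satisfies $v^\circ(\beta)$, so $\Pr(v^\circ(\beta))>0$.

Conversely, consider a model of $v^\circ(\beta)$. Let $o,\bar o$ be the offsets of $c,\bar c$ in a segment, and $o',\bar o'$ those in the next. Condition 4 gives $o'\le o+\delta$ and $\bar o'\le\bar o-\delta$. The sum of the two offsets thus never increases. By condition 2 it equals $A-1$ in both the first and the last segment. So all these inequalities are equalities, and the word encodes an accepting run.

*Forcing the valuation.* Let

$$\alpha=\bigvee_{j=1}^d\big(\mathit{rul}_{j-1}\wedge\bigcirc\Diamond_{x_j}e\big).$$

The formula $v^\circ(\alpha)$ is unsatisfiable: by Lemma 4(b), a model of $v^\circ(\mathit{rul}_{j-1})$ has its first $e$ at distance at least $A_j>v^\circ(x_j)+1$.

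Now let $v\ne v^\circ$, and let $j$ be the first index where they differ. If $v(x_j)<v^\circ(x_j)$, then $v(\beta)$ is unsatisfiable by Lemma 4(b). If $v(x_j)>v^\circ(x_j)$, then $\Pr(v(\alpha))>0$ by Lemma 4(a) with $r=j-1$ and $\ell=A_j$.

Hence $V_{>0}(\beta)\setminus V_{>0}(\alpha)$ equals $\{v^\circ\}$ if the machine accepts, and is empty otherwise. As EXPSPACE is closed under complement, this proves hardness in (b).

For (a), take a fresh proposition $b$ and the formula $(b\wedge\Diamond\beta)\vee\Diamond\alpha$. Under every valuation, $\Diamond\alpha$ and $\Diamond\beta$ have probability $0$ or $1$. So the formula has probability $\frac12$ exactly on $V_{>0}(\beta)\setminus V_{>0}(\alpha)$.

*Undecidability.* For (c), take a counter machine of the same form but without a bound on its counters. Acceptance is then undecidable. Define $\mathit{run}$ as above with delimiter $t$, and put

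$$\beta'=t\wedge\neg e\wedge\Big(\big(\neg e\wedge(t\to\bigcirc^2\Diamond_xt\wedge\bigcirc\Box_y\neg t)\big)\ \mathsf U\ (e\wedge t)\Big)\wedge\mathit{run}.$$

If $v(x)=v(y)$, all segments have length $v(x)+2$. As before, $\Pr(v(\beta'))>0$ then holds iff the machine accepts with counters at most $v(x)+1$. With fresh propositions $a,b$, consider

$$\Diamond\beta'\wedge\big((b\wedge\Diamond_xa)\vee(\neg b\wedge\Box_y\neg a)\big).$$

The first conjunct has probability $0$ or $1$. The second has probability $\frac12\big(1-2^{-v(x)-1}+2^{-v(y)-1}\big)$, which equals $\frac12$ iff $v(x)=v(y)$. So some valuation gives probability $\frac12$ iff the machine accepts. ■
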